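\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand\E{\mathbb E}
\newcommand\dP{\mathbb P}
\newcommand\1{\mathbf 1}
\newcommand\cF{\mathcal F}
\newcommand\oQ{\overline Q}
\newcommand\av[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{The Cost of the Inventory Limit in the Optimal Market-Making Problem with Alpha Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\noindent\textbf{Abstract:} We study how the long-run profit of a market maker with an alpha signal depends on a large inventory limit $\oQ$. The order flow is symmetric, and only external orders move the signal. Without a running penalty, the profit is a constant, minus a cost of the limit, plus a gain from market orders that is of order $\oQ$ and decays superexponentially in the fee. We find the cost to first order from a scalar equation. It is asymptotic to a multiple of $\oQ^{-2}$, with one exception: the half-spread equals the permanent impact of an order, the signal has no Brownian part, and its mean-reversion rate $k$ is at least the arrival rate $2\lambda$ of orders. For $k>2\lambda$ the cost is then asymptotic to a multiple of $\oQ^{-1-k/(2\lambda)}$. The estimates are uniform near this exceptional point and describe the crossover between the two laws.
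\medskip

\noindent\textbf{Keywords:} market making, combined stochastic and impulse control, inventory limit, ergodic control, shot noise, Dickman distribution.
\end{minipage}
\end{center}

\section{Introduction}

A market maker earns the spread and carries the inventory that the order flow leaves behind. Models usually restrain this inventory in two ways:
\begin{itemize}
\item Inventory limit --- the position must stay in $[-\oQ,\oQ]$. This also makes the inventory grid of a numerical scheme finite.
\item Running penalty --- a position $q$ is charged at the rate $\phi q^2$.
\end{itemize}
Both force the market maker to refuse some profitable trades and to accept some unprofitable ones.

In \cite{AS} and \cite{GLFT} the price has no predictable part. In the risk-neutral case of \cite{GLFT}, the long-run profit is given by the top eigenvalue of a tridiagonal Toeplitz matrix, and it falls short of its limit by a term of order $\oQ^{-2}$. An inverse square law also governs the trade-off between power and delay in a buffered channel \cite{BG}. The ergodic control of the drift of a Brownian motion in an interval is solved in \cite{AHS} for a general convex cost. For allocation problems with independent requests, \cite{BKK} shows that the order of the regret depends on the shape of the assumed distribution near the acceptance threshold.

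Cartea and Wang \cite{CW} let the price drift follow an alpha signal, which jumps at each market order and then reverts to zero. Meteykin \cite{M} proposes an implicit scheme for the resulting Hamilton--Jacobi--Bellman quasi-variational inequality (HJBQVI), at a fixed $\oQ$. In this model the same orders fill the quotes and move the signal. Successive trading opportunities are therefore dependent, and their distribution is produced by the model itself.

In this paper, we ask what the inventory limit costs in that model. We treat symmetric order flow and the signal dynamics of the HJBQVI in \cite{M}. For $\phi=0$, Theorem \ref{main} expands the long-run profit for large $\oQ$, uniformly in the fee. The cost of the limit is found with a relative error that is a negative power of $\oQ$. The gain from market orders is found up to a factor exponential in the fee.

Theorem \ref{exponents} shows that the inverse square law can fail. Suppose that the half-spread equals the permanent impact of one order, which is the break-even condition of Glosten and Milgrom \cite{GM}, and that the signal has no Brownian part. If $k>2\lambda$, the cost has order $\oQ^{-1-k/(2\lambda)}$. The reason is as follows. After a silence of length $k^{-1}\log(1/\xi)$, which has probability $\xi^{2\lambda/k}$, the signal has decayed to size $\xi$. At the break-even spread the next fill can then be accepted or refused at a cost of order $\xi$. Staying within the limit requires one such correction in about $\oQ$ orders, so $\xi\approx\oQ^{-k/(2\lambda)}$. Theorem \ref{penalty} gives, up to constants, the crossover for nearby spreads and small Brownian noise, and the effect of a small running penalty.

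Our scalar equation for the cost is of the form found in \cite{AHS} for the Brownian problem. The work consists in showing that it gives the cost in the order-driven model, where that cost can be an arbitrarily high power of $1/\oQ$ and the corrections are rare, dependent events. We use a quantitative form of the perturbed test function method \cite{K}. We know of no earlier asymptotics of this kind for market making with an alpha signal.

\section{Model}

External buy and sell orders arrive according to independent Poisson processes $\bar M^{\rm a},\bar M^{\rm b}$, each of intensity $\lambda>0$. With an independent Brownian motion $W$, the signal satisfies
\[
d\alpha_t=-k\alpha_t\,dt+\rho\,dW_t+\gamma\,(d\bar M^{\rm a}_t-d\bar M^{\rm b}_t),\qquad k,\gamma>0,\quad\rho\ge0,
\]
and the price has drift $\sigma\alpha_t$, with $\sigma>0$. As in the HJBQVI of \cite{M}, the market maker's own orders do not move the signal. (The state equation written in \cite{M} includes such an effect, but the impulse operator there does not.)

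The market maker decides predictably whether to post a unit ask and a unit bid. A posted quote is filled by the next opposite order and earns the half-spread $\Delta\ge0$. Unit market orders can be sent at stopping times and cost $\Upsilon>\Delta$ each. At an arrival time the fill comes first. The inventory $Q$ starts at zero and stays in $[-\oQ,\oQ]\cap\mathbb Z$. The reduced value function is
\[
v_T(\alpha_0)=\sup\E\Big[\int_0^T(\sigma\alpha_tQ_t-\phi Q_t^2)\,dt+\Delta\,\#\{\text{fills}\}-\Upsilon\,\#\{\text{market orders}\}+\tilde g(Q_T)\Big],
\]
where $\phi\ge0$ and $\tilde g$ is any terminal reward. We use only this control representation.

One external order moves the expected future price by $\beta=\sigma\gamma/k$. Introduce the dimensionless parameters
\[
\theta=\frac{2\lambda}{k},\qquad m=\frac\Delta\beta-1,\qquad r=\frac{\rho}{\gamma\sqrt{2k}},\qquad u=\frac\Upsilon\beta,\qquad\varphi=\frac{\phi}{2\lambda\beta},
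\]
and the long-run profit per external order, in units of $\beta$,
\[
\eta=\limsup_{T\to\infty}\frac{v_T(\alpha_0)}{2\lambda\beta T}.
\]
All our bounds hold for the lower limit too. Changing $\alpha_0$ to $\alpha_0'$ changes the reward of any strategy by at most $\sigma\oQ|\alpha_0-\alpha_0'|/k$. Hence $\eta$ does not depend on $\alpha_0$, and we may take $\alpha_0$ random.

Throughout, $\theta>0$ and $m_0\ge1$ are fixed, and $|m|,r\le m_0$. The positive constants $c,C$, those implied by $O$ and $\asymp$, and the meaning of ``large'' and ``small'' depend only on $\theta$ and $m_0$. We assume that $3\le u\le\infty$, where $u=\infty$ means that market orders are forbidden. Put
\[
\vartheta=\min\{\theta,\tfrac12\},\qquad G(u)=(u\log u)^{-u},
\]
with $e^{\pm Cu}G(u)$ read as zero when $u=\infty$.

From now on, money is measured in units of $\beta$ and time in units of $1/(2\lambda)$. The process $Y(t)=\alpha_t/\gamma$ has generator
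\[
L\chi(y)=-\frac y\theta\chi'(y)+\frac{r^2}\theta\chi''(y)+\frac{\chi(y+1)+\chi(y-1)}2-\chi(y).
\]
The running reward is $YQ/\theta-\varphi Q^2$, a fill earns $m+1$, and a market order costs $u$.

Let $\tau_n$ be the arrival times, and let $\iota_n=1$ for an external buy order and $\iota_n=-1$ for a sell order. Write $Y_n=Y(\tau_n-)$, $Z_n=Y_n+\iota_n$ and $\cF_n=\cF_{\tau_n}$. Then
\begin{equation}\label{recursion}
Y_n=U_nZ_{n-1}+r\sqrt{1-U_n^2}\,\zeta_n,\qquad U_n=e^{-(\tau_n-\tau_{n-1})/\theta},
\end{equation}
where the $U_n,\zeta_n,\iota_n$ are independent, $\dP(U_n\le x)=x^\theta$ on $[0,1]$, and $\zeta_n$ is standard normal. We take the stationary solution, indexed by $n\in\mathbb Z$, with $\tau_0=0$. Each $Y_n$ has the stationary law of the signal, namely that of
\[
Y=Y^0+r\zeta,\qquad Y^0=\sum_{j\ge1}\iota_jU_1\cdots U_j .
\]
The law of $Y^0$ is a symmetric generalized Dickman distribution. For $t\ge0$, $Y(t)$ differs by at most one from a variable with the law of $Y$.

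For a shadow price $\xi\in\mathbb R$ of one unit of inventory, define
\[
h_n(\xi)=\big(m-\iota_n(Y_n+\xi)\big)^+,\qquad D_n(\xi)=-\iota_n\1\{h_n(\xi)>0\},\qquad D_n=D_n(0).
\]
Thus $D_n(\xi)$ is the change of inventory if exactly the fills that are profitable at the price $\xi$ are accepted. It is nondecreasing in $\xi$ and is the derivative of $h_n$ almost everywhere. Set
\begin{equation}\label{defs}
\eta_\infty=\E(m-Y)^+,\qquad H(\xi)=\tfrac12\E\big(|\xi|-|Y-m|\big)^+,\qquad s^2=\sum_{j\in\mathbb Z}\E D_0D_j .
\end{equation}
By symmetry of $Y$, we have $\E h_n(\xi)=\eta_\infty+H(\xi)$ and $\E D_n(\xi)=H'(\xi)$. Moreover, $H'(\xi)=\frac12\dP(|Y-m|\le\xi)$ for $\xi\ge0$.

\section{Stationary signal}

Let $\omega(x)$ be $x^{\theta-1}$ if $\theta<1$, $\log(2+1/x)$ if $\theta=1$, and $1$ if $\theta>1$. This function is nonincreasing, and
\begin{equation}\label{omega}
\omega(tx)\ge c\,t^{\vartheta-1}\omega(x)\quad(t\ge1),\qquad\int_0^x\omega\le Cx\,\omega(x).
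\end{equation}
The singularity in the next statement is a case of the general theory of self-decomposable laws \cite{SY}. We give a direct proof. Euler's constant is denoted by $\gamma_E$.

\begin{proposition}[Density]\label{density}
The variable $Y$ has a positive even density $f$. It is continuous, except at the origin when $r=0$ and $\theta\le1$. In that case, as $y\to0$,
\begin{equation}\label{singular}
f(y)\sim\frac{e^{-\theta\gamma_E}\,|y|^{\theta-1}}{2\Gamma(\theta)\cos(\pi\theta/2)}\quad(\theta<1),\qquad f(y)\sim\frac{e^{-\gamma_E}}\pi\log\frac1{|y|}\quad(\theta=1).
\end{equation}
In all cases,
\begin{gather}
H'(\xi)\asymp\xi\,\omega(\xi+|m|+r)\quad(0<\xi\le1),\label{Hprime}\\
\sup_y\dP(|Y-y|\le x)\le Cx^\vartheta\quad(x>0),\qquad\log\E e^{t|Y|}\le Ce^t/t\quad(t\ge1).\label{tails}
\end{gather}
\end{proposition}

\begin{proof}
By Campbell's formula,
\[
\E e^{itY^0}=\exp\Big(-\theta\int_0^{|t|}\frac{1-\cos x}x\,dx\Big)=e^{-\theta\gamma_E}|t|^{-\theta}\big(1+O(1/|t|)\big),\qquad|t|\to\infty .
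\]
The difference between this function and $e^{-\theta\gamma_E}(1+t^2)^{-\theta/2}$ is integrable. Now $(1+t^2)^{-\theta/2}$ is the characteristic function of the density
\[
\frac{(|y|/2)^{(\theta-1)/2}\,\mathrm K_{(\theta-1)/2}(|y|)}{\sqrt\pi\,\Gamma(\theta/2)},
\]
where $\mathrm K$ is the modified Bessel function. So $Y^0$ has a density $f_0$, equal to $e^{-\theta\gamma_E}$ times this one plus a bounded continuous function. The expansion of $\mathrm K$ at zero gives \eqref{singular} and $f_0(y)\le C\omega(\min\{|y|,1\})$.

By \eqref{recursion}, $f_0(y)=\theta y^{\theta-1}\E[(Y^0+\iota)^{-\theta};\,Y^0+\iota>y]$ for $y>0$, with an independent sign $\iota$. This is positive because $Y^0$ is unbounded. If $\theta>1$, the characteristic function is positive and integrable, so $f_0(0)>0$. Thus $f_0(y)\asymp\omega(|y|)$ on bounded sets.

For $r>0$ we have $f(y)=\E f_0(y+r\zeta)$. Let $|y|\le m_0+1$ and $x=|y|+r$. Restricting to $|\zeta|\le1$ gives $f(y)\ge c\,\omega(x)$. On $[-x/4,x/4]$ the density of $y+r\zeta$ is at most $C/x$, and outside this interval $f_0\le C\omega(x)$. By \eqref{omega}, $f(y)\le C\omega(x)$. Integrating $f(y)\asymp\omega(|y|+r)$ over $[m-\xi,m+\xi]$, separately for $2\xi\le|m|+r$ and $2\xi>|m|+r$, yields \eqref{Hprime}.

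The first bound in \eqref{tails} holds for $Y^0$ and is preserved by convolution. The second follows from $\log\E e^{tY}=r^2t^2/2+\theta\int_0^t(\cosh x-1)\,dx/x$.
\end{proof}

\begin{proposition}[Loss of memory]\label{memory}
Fix $i$. Replace $Z_i$ in \eqref{recursion} by an independent copy, and mark the resulting variables with a hat. The sequence $(\hat Y_n,\iota_n)_{n>i}$ is independent of $\cF_i$ and has the stationary law. For every $\cF_i$-measurable $\xi$,
\begin{equation}\label{coupling}
\E|Y_n-\hat Y_n|+\dP\big(D_n(\xi)\ne\hat D_n(\xi)\big)\le Ce^{-c(n-i)}.
\end{equation}
For deterministic $\xi$ and integers $p,n\ge1$,
\begin{equation}\label{moments}
\E\Big|\sum_{j=1}^n\big(D_j(\xi)-H'(\xi)\big)\Big|^{2p}\le C_p\,n^p .
\end{equation}
\end{proposition}

\begin{proof}
The first assertion is clear. We have $Y_n-\hat Y_n=U_{i+1}\cdots U_n(Z_i-\hat Z_i)$ and $\E U_n<1$, which bounds the first term of \eqref{coupling}. Since $\hat Y_n$ is independent of $(\xi,\iota_n)$, the second term is at most $Cx^\vartheta+\E|Y_n-\hat Y_n|/x$ for any $x>0$. Take $x=(\E|Y_n-\hat Y_n|)^{1/2}$.

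It follows that $\|\E[D_j(\xi)\mid\cF_{j-l}]-H'(\xi)\|_{2p}\le C_pe^{-cl/(2p)}$. Write
\[
D_j(\xi)-H'(\xi)=\sum_{l\ge0}\big(\E[D_j(\xi)\mid\cF_{j-l}]-\E[D_j(\xi)\mid\cF_{j-l-1}]\big).
\]
For each $l$ the summands are martingale differences in $j$. Burkholder's inequality, followed by summation over $l$, gives \eqref{moments}.
\end{proof}

\begin{proposition}[Nondegeneracy]\label{variance}
The series for $s^2$ converges, and $s^2\asymp1$.
\end{proposition}

\begin{proof}
By \eqref{coupling} and $\E D_0=0$, we have $|\E D_0D_j|\le Ce^{-c|j|}$. Each $D_j$ is continuous in probability as a function of $(m,r)$, because $Y$ has no atoms. So $s^2$ is continuous in $(m,r)$, and by compactness it suffices to show that $s^2\ne0$.

Put $\Phi(Z_0)=\sum_{j\ge1}\E[D_j\mid Z_0]$, which converges in $L^2$. The variables $D_n+\Phi(Z_n)-\Phi(Z_{n-1})$ are stationary martingale differences, and their variance is $s^2$. Suppose that they vanish. The pair $(Z_0,Y_1)$ has a positive density on $\{(z,y):0<y<z\}$ and is independent of $\iota_1$. Taking $\iota_1=-1$, we get
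\[
\Phi(z)=\1\{y>-m\}+\Phi(y-1)\qquad\text{for almost all }0<y<z .
\]
The right side does not depend on $z$, so $\Phi$ is almost everywhere constant on $(0,\infty)$. For $y>1+|m|$ the identity then reads $0=1$.
\end{proof}

\section{Averaging}

Consider an admissible strategy. Let $Q_i$ be the inventory at time $\tau_i$, after the fill and before any market order, with $Q_0=0$, and put $X_i=Q_i-Q_{i-1}$. Let $l_i\in\{0,1\}$ indicate a fill at $\tau_i$, and let $N_i$ count the market orders in $[\tau_{i-1},\tau_i)$. Define the regret and the deviation from the myopic rule by
\begin{gather*}
\Lambda_i=h_i(0)-l_i(m-\iota_iY_i)+N_i=|m-\iota_iY_i|\,\big|l_i-|D_i|\big|+N_i,\\
e_i=\big|l_i-|D_i|\big|+N_i .
\end{gather*}
Note that $|X_i+\iota_il_i|\le N_i$ and $|X_i-D_i|\le e_i$.

For a horizon $T$, put $n=\lfloor T\rfloor$ and $\av{V}=n^{-1}\sum_{i=1}^n\E V_i$. Let $\Pi$ be the expected reward on $[0,T]$ divided by $T$. The symbol $o(1)$ refers to $T\to\infty$, with all parameters fixed and uniformly in the strategy. We may assume that the number of market orders is integrable.

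\begin{proposition}[Reduction]\label{reduction}
\textup{(a)} If $\varphi R^2\le1$, every strategy that is idle after $T$ satisfies
\[
\Pi\le\eta_\infty-\av\Lambda-\tfrac12\varphi R^2\av{\1\{|Q_{i-1}|>R\}}+\oQ e^{Cu}G(u)+o(1).
\]
\textup{(b)} Suppose that $|Q|\le R$, and that market orders are sent only at the times $\tau_i$, purchases only when $Z_i\ge u+2$ and sales only when $Z_i\le-u-2$. Then
\[
\Pi\ge\eta_\infty-\av\Lambda+3\av N-\varphi R^2-o(1).
\]
\end{proposition}

\begin{proof}
Let $\chi\in C^2$ have bounded derivatives. Integration by parts in $Q_t\chi(Y(t))$ gives
\[
\E\int_0^T\frac{Y(t)}\theta Q_t\,dt=\E\sum_{\text{trades}}\chi(Y(t))\,\delta Q_t+\E\int_0^TQ_t\Big(L\chi(Y(t))+\frac{Y(t)}\theta\Big)dt+o(T),
\]
where $\delta Q_t=\pm1$ is the trade and $Y(t)$ is the value after the jump. So a fill is credited with $m+1-\iota_i\chi(Y_i+\iota_i)$ and a market order with $\pm\chi(Y(t))-u$.

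For terms with bounded second moments, replacing a sum over $\tau_i\le T$ by the sum over $i\le n$ costs $o(T)$. Indeed, the square roots of the probabilities that exactly one of these two conditions holds have sum $o(T)$.

For (b), take $\chi(y)=y$. The last integral vanishes, a fill is credited with $m-\iota_iY_i$, and a market order with at least $2$. The definition of $\Lambda_i$ gives the claim.

For (a) with $u=\infty$, take the same $\chi$. Otherwise choose $\chi$ with $\chi(y)=y$ for $|y|\le u-3$, $|\chi|\le u-2$ and $|\chi'|,|\chi''|\le1$. The integrand $L\chi(y)+y/\theta$ and the error in the credit for a fill are both $O(1+|y|)$, and both vanish for $|y|\le u-4$. By \eqref{tails} and Markov's inequality with $e^t=u\log u$, their total contribution is at most $T\oQ e^{Cu}G(u)+o(T)$.

Each market order is now credited with at most $-2$, so those after $\tau_n$ can be dropped. One unit of this charge enters $\Lambda_i$. For the other, on $\{|Q_{i-1}|>R\}$,
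\[
N_i+\varphi\int_{\tau_{i-1}}^{\tau_i}Q_t^2\,dt\ge\varphi R^2\min\{1,\tau_i-\tau_{i-1}\}.
\]
The minimum is independent of $\cF_{i-1}$ and has mean $1-e^{-1}>1/2$. This proves (a).
\end{proof}

Let now $\xi:\mathbb R\to[-b,b]$ be a $C^1$ function such that $|\xi'|\le A$ and $\xi'$ is Lipschitz with constant $AB$, where $b,A,B\le1$. Write $\xi_i=\xi(Q_{i-1})$ and $\xi_i'=\xi'(Q_{i-1})$, and put
\[
F(q)=-\frac{s^2}2\xi'(q)-H(\xi(q)),\qquad\Sigma_i=h_i(\xi_i)-l_i(m-\iota_iY_i)-\xi_iX_i+N_i .
\]
The definition of $h_i$ and the bound $b\le1$ give $\Sigma_i\ge0$.

\begin{proposition}[Averaging]\label{averaging}
For every strategy and every integer $J\ge1$,
\begin{gather*}
\av\Lambda=\av\Sigma+\av{F(Q_{i-1})}+O(\mathcal E)+o(1),\\
\mathcal E=AJ^2\big(B+H'(b)+\av e\big)+b\av N+Je^{-cJ}.
\end{gather*}
\end{proposition}

\begin{proof}
With $\tilde h_i(x)=h_i(x)-h_i(0)-xD_i$, we have
\begin{equation}\label{identity}
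\Lambda_i=\Sigma_i-\tilde h_i(\xi_i)+\xi_iX_i-\xi_iD_i .
\end{equation}
We average the last three terms. They are bounded in $L^1$ for fixed $\oQ$, so dropping the first $2J+1$ indices, or shifting the index, costs $o(1)$. We omit such terms below. Recall that $\xi_i$ is $\cF_{i-1}$-measurable and $|X_i|\le1+e_i$.

On $[-b,b]$ the function $\tilde h_i$ is $1$-Lipschitz, and it vanishes unless $|m-\iota_iY_i|\le b$. This event has probability $2H'(b)$. Hence replacing $\xi_i$ by $\xi_{i-J}$ changes $\av{\tilde h_i(\xi_i)}$ by at most $AJ(2H'(b)+\av e)$. By \eqref{coupling}, $\E\tilde h_i(\xi_{i-J})=\E H(\xi_{i-J})+O(e^{-cJ})$. Therefore
\begin{equation}\label{first}
\av{\tilde h_i(\xi_i)}=\av{H(\xi_i)}+O(\mathcal E).
\end{equation}

For $0\le j\le J$, replace $\xi'_{i-j}$ by $\xi'_{i-2J}$ and apply \eqref{coupling} to $D_{i-j}$ and $D_i$. This gives
\begin{equation}\label{lag}
\av{\xi'_{i-j}D_{i-j}D_i}=\av{\xi_i'}\,\E D_0D_j+O\big(ABJ(1+\av e)+e^{-cJ}\big).
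\end{equation}

Let $\Psi'=\xi$. Then
\[
\Psi(Q_i)-\Psi(Q_{i-1})=\xi_iX_i+\tfrac12\xi_i'D_i^2+O(AB+Ae_i+bN_i).
\]
If $N_i=0$, this is Taylor's formula with $|X_i|\le1$. If $N_i\ge1$, it follows from $|\xi|\le b$, $|X_i|\le2N_i$ and $e_i\ge1$. The left side telescopes, so \eqref{lag} with $j=0$ yields
\begin{equation}\label{second}
\av{\xi_iX_i}=-\tfrac12\av{\xi_i'}\,\E D_0^2+O(\mathcal E).
\end{equation}

Finally, $\xi_{i+1}-\xi_i=\xi_i'D_i+O(AB+Ae_i)$, and $\E\,\xi_{i-J}D_i=O(e^{-cJ})$ by \eqref{coupling}. Expand $\xi_i-\xi_{i-J}$ into $J$ increments and use \eqref{lag}:
\begin{equation}\label{third}
\av{\xi_iD_i}=\av{\xi_i'}\sum_{j\ge1}\E D_0D_j+O(\mathcal E).
\end{equation}
Substituting \eqref{first}, \eqref{second} and \eqref{third} into \eqref{identity} completes the proof.
\end{proof}

\section{Asymptotics of the long-run profit}

For $R>0$, let $\ell=\ell(R)>0$ be the unique solution of
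\begin{equation}\label{master}
\int_0^1\frac{d\xi}{\ell+H(\xi)}=\frac{2R}{s^2}.
\end{equation}
It exists because $0\le H(\xi)\le\xi/2$, and it is continuous and decreasing in $R$. For large $R$ we have $\ell<H(1)$, and we define $a\in(0,1)$ by $H(a)=\ell$.

By \eqref{omega} and \eqref{Hprime}, for $t\ge1$ and $0<t\xi\le1$,
\begin{equation}\label{growth}
c\,t^\vartheta\le\frac{H'(t\xi)}{H'(\xi)}\le Ct,\qquad H(\xi)\asymp\xi H'(\xi),\qquad c\,\xi\le H'(\xi)\le C\xi^\vartheta .
\end{equation}
Thus the integral in \eqref{master} is of order $a/\ell$. For $1\le K\le1/a$, its part over $[Ka,1]$ is $O(K^{-\vartheta}a/\ell)$. Consequently,
\begin{equation}\label{scales}
H'(a)\asymp\frac1R,\qquad\ell\asymp\frac aR,\qquad cR^{-1/\vartheta}\le a\le\frac CR,\qquad\ell(R/2)\le C\ell(R).
\end{equation}

For $1\le K\le R^{\vartheta/4}$ and $|\epsilon|\le1/2$, define the skew $\xi(q)$ by
\begin{equation}\label{skew}
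\frac{s^2}2\xi'=-\big((1+\epsilon)\ell+H(\xi)\big)\min\Big\{1,\Big(2-\frac{|\xi|}{Ka}\Big)^+\Big\},\qquad\xi(0)=0 .
\end{equation}
It is odd and decreasing, it is bounded by $2Ka$, and it takes the value $-Ka$ at
\[
q_*=\frac{s^2}2\int_0^{Ka}\frac{dx}{(1+\epsilon)\ell+H(x)} .
\]

\begin{proposition}[Skew]\label{profile}
Let $R$ be large.
\begin{enumerate}
\item We have $-CK^2\ell\le F\le(1+\epsilon)\ell$, and $F=(1+\epsilon)\ell$ on $[-q_*,q_*]$.
\item If $\epsilon>0$, then $cR\le q_*\le(1-c\epsilon)R$. If $\epsilon<0$, then $q_*\ge(1+c|\epsilon|-CK^{-\vartheta})R$.
\item For a strategy with $\av e\le CR^{-\vartheta}+\av N$,
\[
\av\Lambda=\av\Sigma+\av{F(Q_{i-1})}+O\big(\ell R^{-\vartheta/3}+R^{-1/2}\av N\big)+o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 follows from \eqref{skew} and $H(2Ka)\le CK^2\ell$.

Replacing $\ell$ by $(1+\epsilon)\ell$ moves the integrand of \eqref{master} in one direction. On $[0,a]$ alone this changes the integral by at least $|\epsilon|a/(5\ell)\ge c|\epsilon|R$. The part of the integral over $[Ka,1]$ is $O(K^{-\vartheta}R)$, and the part over $[0,a]$ is at least $cR$. This proves part 2.

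By \eqref{growth} and \eqref{scales}, the right side of \eqref{skew} is bounded by $CK^2\ell$ and is Lipschitz in $\xi$ with constant $CK/R$. So Proposition \ref{averaging} applies with
\[
b=2Ka,\qquad A=CK^2\ell,\qquad B=CK/R,\qquad H'(b)\le CK/R .
\]
Take $J=\lceil\log^2R\rceil$. We have $K^2\le R^{\vartheta/2}$ and $K/R\le R^{-7/8}$, while $Je^{-cJ}$ is smaller than any power of $1/R$. Since $cR^{-1-1/\vartheta}\le\ell\le CR^{-2}$, part 3 follows.
\end{proof}

Put $\delta(R)=R^{-\vartheta^2/8}$. Fix a large integer $R_0$, and let
\[
\ell_\varphi=\min_{R_0\le R\le\oQ}\big\{\ell(R)+\varphi R^2\big\}.
\]

\begin{proposition}[Upper bound]\label{upper}
Let $\oQ$ be large. If $\varphi=0$, then
\[
\eta\le\eta_\infty-\big(1-C\delta(\oQ)\big)\ell(\oQ)+\oQ e^{Cu}G(u).
\]
If $\varphi\ge0$ is small, then $\eta\le\eta_\infty-c\,\ell_\varphi+\oQ e^{Cu}G(u)$.
\end{proposition}

\begin{proof}
We use Proposition \ref{reduction}(a), with $R$ chosen below and $\ell=\ell(R)$. It suffices to consider strategies with $\av\Lambda\le\ell$. For these, $\av N\le\ell$. Also
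\[
e_i\le\1\{|m-\iota_iY_i|\le1/R\}+R\Lambda_i ,
\]
so $\av e\le CR^{-\vartheta}$ by \eqref{tails} and \eqref{scales}. Since $\Sigma_i\ge0$, Proposition \ref{profile} gives
\begin{equation}\label{dual}
\av\Lambda\ge\av{F(Q_{i-1})}-C\ell R^{-\vartheta/3}-o(1).
\end{equation}

For the first claim take $R=\oQ$, $K=R^{\vartheta/4}$ and $\epsilon=-\delta(R)=-K^{-\vartheta/2}$. Then $q_*\ge R$, so $F=(1-\delta(R))\ell$ at every admissible inventory, and \eqref{dual} gives the claim.

For the second, take $\epsilon=-1/2$ and a constant $K$ so large that $q_*\ge R$. Then $F=\ell/2$ on $[-R,R]$, and $F\ge-C_1\ell$ everywhere, for a constant $C_1$. Let $R$ be the smaller of $\oQ$ and the root of $\varphi R^2=(2C_1+1)\ell(R)$, with $R=\oQ$ if $\varphi=0$. This number is large, and $\varphi R^2\le(2C_1+1)\ell\le1$. For $|q|\le\oQ$,
\[
F(q)+\tfrac12\varphi R^2\1\{|q|>R\}\ge\ell/2 .
\]
By \eqref{dual}, the two subtracted terms in Proposition \ref{reduction}(a) add up to at least $\ell/4-o(1)$. Finally, $\ell\ge c(\ell+\varphi R^2)\ge c\,\ell_\varphi$.
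\end{proof}

\begin{proposition}[Lower bound]\label{lower}
For every integer $R$ with $R_0\le R\le\oQ$,
\[
\eta\ge\eta_\infty-\big(1+C\delta(R)\big)\ell(R)-\varphi R^2+Re^{-Cu}G(u).
\]
\end{proposition}

\begin{proof}
Take $K=R^{\vartheta/4}$ and $\epsilon=\delta=\delta(R)$ in \eqref{skew}, and put $R_1=\lfloor q_*\rfloor\ge cR$. Use the following strategy.
\begin{itemize}
\item At time $\tau_{i-1}$, buy up to $R_1$ by market orders if $Z_{i-1}\ge u+2$ and $Q_{i-1}<R_1$. Sell down to $-R_1$ if $Z_{i-1}\le-u-2$ and $Q_{i-1}>-R_1$.
\item On $(\tau_{i-1},\tau_i]$, post the ask when $Y(t-)<m-\xi_i$ and the bid when $Y(t-)>-m-\xi_i$, unless the fill would take the inventory out of $[-R,R]$.
\end{itemize}

We first show that the limit is rarely reached. Suppose that $Q_i=R$, and let $i_0<i$ be the last index with $Q_{i_0}\le q_*+1$. Then $Q_{i_0+1}\le q_*+2$. For $i_0+2\le j\le i$ we have $N_j=0$, since a market order would give $Q_j\le R_1+1$. Also $\xi_j\le-Ka$, and so $X_j\le D_j(-Ka)$. Thus
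\[
\sum_{j=i_0+2}^iD_j(-Ka)\ge w:=R-q_*-2\ge c\,\delta R .
\]
The summands have mean $-d$, where $d=H'(Ka)\ge cK^\vartheta/R$. In particular, $wd\ge c/\delta$. By \eqref{moments} and the inequality $(w+dj)^2\ge wdj$, for $p\ge2$,
\[
\dP(Q_i=R)\le\sum_{j\ge1}\frac{C_pj^p}{(w+dj)^{2p}}\le\frac{C_p(wd)^{2-p}}{d^2}\sum_{j\ge1}\frac1{(w+dj)^2}\le\frac{C_p(wd)^{1-p}}{d^2}.
\]
The same holds at $-R$. So $\sup_i\dP(|Q_i|=R)$ is smaller than any power of $1/R$.

By construction, with $b=2Ka$,
\begin{gather*}
\Sigma_i\le(1+b)N_i+h_i(\xi_i)\1\{|Q_{i-1}|=R\},\\
e_i\le\1\{|m-\iota_iY_i|\le b\}+\1\{|Q_{i-1}|=R\}+N_i .
\end{gather*}
Hence $\av e\le CK/R+\av N$. Proposition \ref{profile} and the Cauchy--Schwarz inequality give $\av\Lambda\le(1+C\delta)\ell+2\av N+o(1)$. By Proposition \ref{reduction}(b),
\[
\Pi\ge\eta_\infty-(1+C\delta)\ell-\varphi R^2+\av N-o(1).
\]

It remains to bound $\av N$ from below when $u<\infty$. Choose a constant $z_0$ with $\dP(|Z_i|\le z_0)\ge1/2$, and put
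\[
\nu=\big\lceil(u+2+z_0)e^{1/\log u}\big\rceil=u+O(u/\log u).
\]
Suppose that $|Z_i|\le z_0$ and $Q_i\le0$; the case $Q_i>0$ is symmetric. Consider the event that the next $\nu$ external orders are all buy orders, that they arrive within time $\theta/\log u$, and that the Brownian contribution to $Z_{i+\nu}$ is nonnegative. Its conditional probability given $\cF_i$ is at least
\[
2^{-\nu-1}e^{-\theta/\log u}\frac{(\theta/\log u)^\nu}{\nu!}\ge e^{-Cu}G(u).
\]
On this event $Z_{i+\nu}\ge u+2$, so the inventory is at least $R_1$ after the market orders at $\tau_{i+\nu}$. All intervening fills are sales. Therefore $N_{i+1}+\dots+N_{i+\nu+1}\ge R_1$. Summing over disjoint blocks of $\nu+1$ indices gives $\av N\ge Re^{-Cu}G(u)-o(1)$, with a larger $C$.
\end{proof}

\begin{theorem}[Long-run profit]\label{main}
Let $\phi=0$, and fix $\theta$ and $m_0$. For large $\oQ$, uniformly in $|m|,r\le m_0$ and $3\le u\le\infty$,
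\[
\eta=\eta_\infty-\Big(1+O\big(\oQ^{-\vartheta^2/8}\big)\Big)\ell(\oQ)+\oQ\,e^{O(u)}(u\log u)^{-u}.
\]
Here $\eta_\infty$ and $\ell$ are given by \eqref{defs} and \eqref{master}, and the last term is absent if market orders are forbidden.
\end{theorem}

\begin{proof}
Combine Proposition \ref{upper} with Proposition \ref{lower} for $R=\oQ$.
\end{proof}

Thus $\eta_\infty$ is the limiting profit of a market maker who uses only limit orders, and $\ell(\oQ)$ is the cost of the limit. With a fixed finite fee, the profit grows linearly in $\oQ$ because of speculation on rare bursts of the signal.

\begin{theorem}[Exponents]\label{exponents}
Fix $\theta,m,r$, and let $\oQ\to\infty$.
\begin{enumerate}
\item If $m\ne0$, or $r>0$, or $\theta>1$, then
\[
\ell(\oQ)\sim\frac{\pi^2s^4}{8f(m)\,\oQ^2}.
\]
\item If $m=r=0$ and $\theta=1$, then
\[
\ell(\oQ)\sim\frac{\pi^3e^{\gamma_E}s^4}{8\,\oQ^2\log\oQ}.
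\]
\item If $m=r=0$ and $\theta<1$, then
\[
\ell(\oQ)\sim e^{\gamma_E}\Big(2\Gamma(2+\theta)\cos\frac{\pi\theta}2\Big)^{1/\theta}\bigg(\frac{\pi s^2}{2(1+\theta)\sin\frac\pi{1+\theta}}\cdot\frac1{\oQ}\bigg)^{1+1/\theta}.
\]
\end{enumerate}
Put $\kappa=2$ in the first two cases and $\kappa=1+1/\theta$ in the third. Let $\phi=0$, and let $u\in[3,\infty]$ depend on $\oQ$. If $\liminf u\log\log\oQ/\log\oQ>1+\kappa$, then $\eta_\infty-\eta\sim\ell(\oQ)$. If $\limsup u\log\log\oQ/\log\oQ<1+\kappa$, then $\eta>\eta_\infty$ for all sufficiently large $\oQ$.
\end{theorem}

\begin{proof}
By Proposition \ref{density}, as $\xi\downarrow0$, the function $H(\xi)$ is asymptotic in the three cases to
\[
\frac{f(m)}2\xi^2,\qquad\frac{e^{-\gamma_E}}{2\pi}\xi^2\log\frac1\xi,\qquad\frac{e^{-\theta\gamma_E}\,\xi^{1+\theta}}{2\Gamma(2+\theta)\cos(\pi\theta/2)} .
\]
So $H$ is regularly varying with index $p=2$, $2$ and $1+\theta$, respectively. Substitute $\xi=ax$ in \eqref{master}. By \eqref{growth} and dominated convergence,
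\[
\frac{2\oQ}{s^2}\sim\frac a{H(a)}\int_0^\infty\frac{dx}{1+x^p}=\frac a{H(a)}\cdot\frac{\pi/p}{\sin(\pi/p)} .
\]
Solving for $a$ and using $\ell=H(a)$ gives the three formulas. In the second case we use $\log(1/a)\sim\log\oQ$.

In all cases $\log\ell(\oQ)\sim-\kappa\log\oQ$. For $u\sim x\log\oQ/\log\log\oQ$, the last term of Theorem \ref{main} has logarithm $(1-x)\log\oQ$ to first order. Comparing the two terms, and using that $\eta$ is nonincreasing in $u$, proves the last assertions.
\end{proof}

The third case requires $\rho=0$ and an exact value of the spread. The next result shows that its exponent remains in force over a range of $\oQ$ when these conditions hold approximately.

\begin{theorem}[Crossover and running penalty]\label{penalty}
Fix $\theta$ and $m_0$. For large $\oQ$ and small $\varphi\ge0$, uniformly in $|m|,r\le m_0$ and $3\le u\le\infty$,
\[
c\,\ell_\varphi-\oQ e^{Cu}G(u)\le\eta_\infty-\eta\le C\ell_\varphi .
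\]
If $\theta>1$, then $\ell_\varphi\asymp\oQ^{-2}+\varphi^{1/2}$. If $\theta<1$, then
\[
\ell_\varphi\asymp\oQ^{-1-1/\theta}+\varphi^{\frac{1+\theta}{1+3\theta}}+\frac{(|m|+r)^{1-\theta}}{\oQ^2}+(|m|+r)^{\frac{1-\theta}2}\varphi^{1/2}.
\]
\end{theorem}

\begin{proof}
The inequalities follow from Propositions \ref{upper} and \ref{lower}. By \eqref{scales}, rounding $R$ down to an integer costs only a constant factor.

Put $\mu=|m|+r$. By \eqref{Hprime} and \eqref{scales}, $a\,\omega(a+\mu)\asymp1/R$ and $\ell\asymp a/R$. If $\theta>1$, this gives $\ell(R)\asymp R^{-2}$. If $\theta<1$, consider separately $\mu\le R^{-1/\theta}$ and $\mu>R^{-1/\theta}$ to obtain
\[
\ell(R)\asymp R^{-1-1/\theta}+\mu^{1-\theta}R^{-2}.
\]
Up to constants, $\ell(R)+\varphi R^2$ is then minimized at the smaller of $\oQ$ and $\max\{\varphi^{-\theta/(1+3\theta)},(\mu^{1-\theta}/\varphi)^{1/4}\}$. For $\theta>1$ it is minimized at the smaller of $\oQ$ and $\varphi^{-1/4}$. Substitution gives the stated formulas.
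\end{proof}

\section{Example}

The experiment in \cite{M} uses
\[
\sigma=0.01,\quad k=200,\quad\lambda=1,\quad\gamma=60,\quad\rho=1,\quad\Delta=0.005,\quad\Upsilon=0.01 .
\]
In our notation, $\beta=0.003$, $\theta=0.01$, $m=2/3$, $r=1/1200$ and $u=10/3$. These values fall under the first case of Theorem \ref{exponents}. In that case the rescaled equation \eqref{skew} converges to a Riccati equation. Away from the ends of the inventory range, the skew used in Proposition \ref{lower} is therefore asymptotic to
\[
-\frac{\pi s^2}{2f(m)\oQ}\,\tan\frac{\pi q}{2\oQ}.
\]
The ask is posted for $\alpha<\gamma(m-\xi(q))$ and the bid for $\alpha>-\gamma(m+\xi(q))$.

Now set $\Delta=0.003$ and $\rho=0$, and forbid market orders. The cost of the limit changes from order $\oQ^{-2}$ to order $\oQ^{-101}$. The cost of a small running penalty, when the limit is large enough not to matter, changes from order $\phi^{1/2}$ to order $\phi^{101/103}$. These statements are asymptotic, with constants that depend on $\theta$. They give no numerical bound at the value $\oQ=4$ used in \cite{M}.

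\section{Conclusion}

We expanded the long-run profit of a market maker with an alpha signal for a large inventory limit, under symmetric order flow and without a running penalty. The cost of the limit is given to first order by equation \eqref{master}, and an explicit skew of the quoting thresholds attains it. The cost follows an inverse square law except at the break-even spread with $\rho=0$ and $k\ge2\lambda$. There, for $k>2\lambda$, its exponent is $1+k/(2\lambda)$.

We also located, to first order, the fee at which the gain from market orders overtakes this cost. The gain itself is determined only up to a factor $e^{O(u)}$, and the cost of a running penalty only up to constants. Asymmetric order flow and the impact of the market maker's own orders on the signal are not covered.

\end{document}
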